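\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\PPAD}{\ensuremath{\mathsf{PPAD}}}
\newcommand{\CLS}{\ensuremath{\mathsf{CLS}}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
\newcommand{\detI}{{\det}_I}

\title{The smoothed complexity of Nash equilibria\\ in two-team zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalogiannis, Panageas and Vlatakis-Gkaragkounis showed that finding a Nash equilibrium (NE) of a two-team zero-sum game is \CLS-hard, and in 2026 the problem was shown to be \PPAD-complete. Both are worst-case statements. We prove that \PPAD-hardness survives random noise far larger than the payoffs. Let each player have $n$ actions, let the payoffs be bounded, and add Gaussian noise of standard deviation $\sigma$. With two players per team, the problem stays \PPAD-hard under randomized reductions for $\sigma\le n^{1/2-\delta}$. For polymatrix games with noise between the teams, this exponent is optimal: once $\sigma\ge C\sqrt n$, a path-following method finds an exact NE in polynomial time with high probability. When the noise acts on the whole payoff table, hardness persists at every polynomial noise level, with teams of constant size. In particular, the problem is hard when all payoffs are independent coin flips whose bias is an arbitrarily small inverse polynomial. General-sum games generated in this way are easy.
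\end{abstract}

\section{Introduction}

In a two-team zero-sum game, one group of players minimizes a common payoff and another group maximizes it. Every player randomizes independently. The class contains two-player zero-sum games and identical-interest games, so one might hope that its equilibria are easier to find than those of general games.

\paragraph{Worst-case hardness.}
The main complexity theorem of \citet[Theorem 3.1]{KPV} says that finding a NE in this class is \CLS-hard. \citet{HMN} extended it to polymatrix games. Building on \citet{BC}, two independent papers then proved \PPAD-hardness for polymatrix games with two players per team, at inverse-polynomial accuracy \citep{APSY,BCCH}. To our knowledge this is the strongest published result. It automatically tolerates perturbations that are polynomially \emph{smaller} than the payoffs, but it gives no guarantee for larger ones.

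\paragraph{The smoothed point of view.}
Smoothed analysis \citep{ST} tests whether hard instances are fragile: an adversary picks the game, and random noise is then added to it. For bimatrix games, \citet{BBHR} proved \PPAD-hardness under independent noise of small constant magnitude. Their reduction plants a random zero-sum game in the instance to rule out concentrated equilibria. A two-team game has only one payoff table, so any noise added to it is already zero-sum. This raises the following question.
\begin{center}
\emph{How much noise does it take to make a two-team zero-sum game easy?}
\end{center}

\paragraph{Our results.}
First, we show that games with two or more players per team stay \PPAD-hard when the noise is $n^{1/2-\delta}$ times \emph{larger} than the payoffs (Theorem~\ref{thm:two}). The noise may act on the whole payoff table or, in a polymatrix game, on the matrices between the teams. The noiseless case is the 2026 theorem, which we use as a starting point.

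Second, for noise on the whole table, we show that $p$ players per team withstand noise $n^{\Omega(p/\log p)}$ (Theorem~\ref{thm:many}). Thus win--lose games whose payoffs are almost fair coins are hard (Corollary~\ref{cor:coins}). In this input model, two-team zero-sum games are harder than general-sum games, unless \PPAD{} has randomized polynomial-time algorithms.

Third, we show that the exponent $1/2$ is optimal in the polymatrix model. At noise $C\sqrt n$, an exact NE can be found in polynomial time (Theorem~\ref{thm:alg}). The perturbed objective can still be nonconvex-nonconcave, since the interactions inside the teams are untouched. This result takes most of the technical work.

\paragraph{Existing techniques.}
From \citet{BBHR} we take two ideas: amplifying a hard game by cloning its actions, and adding the equilibrium inequalities of opponents so that zero-sum noise cancels. They also remark that their hard game can be scaled down by a small polynomial factor relative to the planted zero-sum game. The new elements here are the optimal exponent with its matching algorithm, and the use of idle players to go beyond that exponent. Appendix~\ref{app:related} discusses other related work.

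\section{Preliminaries}\label{sec:prelim}

\paragraph{Our setting.}
Team $A$ has $p$ players and team $B$ has $q$ players. The number $d=p+q$ is a constant, and everyone has $n$ actions. A profile is $z=(x,y)=(z_1,\dots,z_d)\in\Delta_n^d$, where $x\in\R^{pn}$ and $y\in\R^{qn}$ collect the strategies of the two teams. The payoff $U:[n]^d\to\R$ is extended multilinearly. Team $A$ minimizes it and team $B$ maximizes it. The \emph{regret} of a player is the most she can gain by deviating alone, and an $\epsilon$-NE is a profile at which all regrets are at most $\epsilon$. The game is \emph{polymatrix} if $U(z)=\sum_{i<j}z_i^\top A^{ij}z_j$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and $\|\cdot\|$ for the operator norm.

\paragraph{Two noise models.}
Let $\Gamma$ be an array of independent random variables.
\begin{itemize}
\item \emph{Table noise.} The adversary picks $U:[n]^d\to[-1,1]$. The input is $U+\sigma\Gamma$, where $\Gamma$ is indexed by $[n]^d$.
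\item \emph{Edge noise.} The adversary picks a polymatrix game $U$ with matrix entries in $[-1,1]$. The input is $U(x,y)+\sigma x^\top\Gamma y$, where $\Gamma$ is a $pn\times qn$ matrix.
\end{itemize}
We call $\Gamma$ \emph{admissible} if its entries are all standard Gaussian, or if each has mean $0$, variance at least $1/2$ and absolute value at most $2$.

\paragraph{Notion of hardness.}
We say that finding an $\epsilon$-NE is \emph{\PPAD-hard under noise $\sigma$} if there are two polynomial-time maps with the following property. The first turns an instance of a \PPAD-complete problem into a game $U$. With probability at least $1-1/n$ over $\Gamma$, the second turns \emph{every} $\epsilon$-NE of the perturbed game into a solution of the instance.

Our values of $\epsilon$ are inverse polynomial, so it suffices to sample the noise to polynomially many bits. Hence a polynomial-time algorithm that finds an $\epsilon/2$-NE with probability $2/n$ would solve all of \PPAD{} in randomized polynomial time. We reduce from the following result.

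\begin{fact}[{\citealp{APSY}; \citealp[Theorem 7.1]{BCCH}}]\label{fact:hard}
There is a constant $c_*$ such that it is \PPAD-hard to find an $r^{-c_*}$-NE of a two-team zero-sum polymatrix game with two players per team, $r$ actions per player, and matrix entries in $[-1,1]$.
\end{fact}

\paragraph{The path-following method.}
Write an input with edge noise as $x^\top\widetilde Ay+U_\circ(x,y)$, where $U_\circ$ contains the interactions inside the teams. For a small constant $\eta=\eta(p,q)$ and $t\in[0,1]$, set
\begin{equation}\label{eq:path}
U_t(x,y)=x^\top\widetilde Ay+t\,U_\circ(x,y)+(1-t)\frac{\eta\sigma}{2\sqrt n}\big(|x|^2-|y|^2\big).
\end{equation}
The function $U_0$ is strongly convex-concave and has a unique saddle point. The method starts there and follows the curve of constrained first-order stationary points of $U_t$ until it reaches $t=1$. The parameter $t$ may decrease along the way. A \emph{pivot} is a change of support. The method needs only $\sigma$ and the perturbed game.

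\subsection{An illustrative example}\label{sec:example}
Suppose that payoffs are independent $\pm1$ coins, each equal to $1$ with a probability in $[1/3,2/3]$ chosen by an adversary. In a general-sum game every player has her own coins. With probability at least $1-(1-3^{-d})^{n^d}$, some pure profile pays $1$ to everybody, so a scan of the table finds a NE.

In a two-team zero-sum game each profile has a single coin, and one team loses there. The profile is a NE only if all $n-1$ deviations of a losing player also lose. A pure NE therefore exists with probability at most $n^d(2/3)^{n-1}$. Corollary~\ref{cor:coins} shows that finding a mixed one is hard.

\section{Main results}\label{sec:main}
We state the two hardness theorems and then the matching algorithm. Their proofs are in Appendix~\ref{app:proofs}.

\subsection{On the hardness of computing NE under large noise}

\begin{theorem}[Hardness below $\sqrt n$]\label{thm:two}
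Fix $p,q\ge2$ and $\delta>0$. For admissible table noise and for admissible edge noise, finding an $n^{-\delta/2}$-NE is \PPAD-hard under every noise level $\sigma\le n^{1/2-\delta}$.
\end{theorem}

We clone each action of a hard game many times. A player who mixes uniformly over the clones of her best action is barely affected by the noise. At an equilibrium, any regret she has in the hard game must therefore be offset by a gain from the noise. The two teams cannot both have such a gain.

\subsection{Hardness at every polynomial noise level}

Averaging over one player's actions reduces the noise by a factor of at most $\sqrt n$. To go further, we make many players average at once.

\begin{theorem}[Hardness beyond $\sqrt n$]\label{thm:many}
There is an absolute constant $c>0$ such that the following holds for every sufficiently large constant $p=q$. For admissible table noise, finding an $n^{-2}$-NE is \PPAD-hard under every noise level $\sigma\le n^{cp/\log p}$.
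\end{theorem}

All but four of the players are \emph{idle}: they do not affect $U$, so they respond only to the noise. A covering argument shows that a few diffuse strategies cannot keep all the idle players satisfied, unless the noise has already averaged out. If many strategies are diffuse, it averages out as well.

\begin{corollary}[Almost fair coins]\label{cor:coins}
For every $a>0$ there is a constant $p$ such that the following is \PPAD-hard in the sense of Section~\ref{sec:prelim}: find an $n^{-a-2}$-NE of a $p$ versus $p$ zero-sum game whose payoffs are independent $\pm1$ coins with adversarial means in $[-n^{-a},n^{-a}]$. For $a<1/2$ one can take $p=2$.
\end{corollary}

\subsection{A matching algorithm}

\begin{theorem}[Tractability above $\sqrt n$]\label{thm:alg}
Fix $p,q\ge1$. There is a constant $C_0$ such that the following holds for all large $n$, every polymatrix game with entries in $[-1,1]$, and Gaussian edge noise with $\sigma\ge C_0\sqrt n$. On an event $\mathcal E$ of probability $1-e^{-\Omega(n)}$, the path-following method returns an exact NE of the perturbed game, and
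\[
\E\big[\#\text{pivots}\cdot\mathbf 1_{\mathcal E}\big]=O(n^{5/2}).
\]
The initialization and each pivot take $\mathrm{poly}(n)$ arithmetic operations and comparisons. In particular, the method succeeds within $\mathrm{poly}(n)$ operations with probability at least $1-1/n$.
\end{theorem}

The Kac--Rice formula expresses the expected number of pivots as an integral of the absolute value of a random determinant. We bound this integral by comparison with \emph{signed} counts of stationary points in regularized games. Each signed count equals $1$ by degree theory. The comparison is a geometric series, which converges when $\sqrt n/\sigma$ is a small constant.

\begin{remark}[Optimality]\label{rem:bits}
For rational data, the method also runs in polynomial time on a Turing machine when the noise is rounded to polynomially many bits. It then succeeds with probability at least $1-2/n$. So for edge noise, Theorem~\ref{thm:two} cannot be extended to $\sigma=C_0\sqrt n$ unless \PPAD{} has randomized polynomial-time algorithms.
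\end{remark}

\section{Conclusions and Open Problems}
The hardness of two-team zero-sum games survives noise that dominates every payoff. For Gaussian edge noise, the transition to tractability occurs at $\sigma=n^{1/2+o(1)}$. We do not know the right exponent for table noise, or whether a game of perfectly fair coins is hard. Our results also do not cover polymatrix games with equally large noise inside and between the teams. Finally, our algorithm is centralized, and it is open whether decentralized learning succeeds above the same threshold.

\appendix

\section{Further related work}\label{app:related}

\paragraph{Smoothed and random games.}
\citet{CDT} proved smoothed hardness of bimatrix games under inverse-polynomial noise. Purely random bimatrix games are tractable in several models \citep{BVV,CLVZ}. Equilibria of random zero-sum games are known to be spread out \citep{Jon,BBHR}, and Lemma~\ref{lem:local} is a version of this fact at the scale $n^{-1/2}$. Against a single adversary, an $\epsilon$-NE can be found in time polynomial in $1/\epsilon$ \citep{AKPVM}. This is why Theorem~\ref{thm:two} assumes $p,q\ge2$.

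\paragraph{Homotopy methods.}
Path following is a classical way to compute equilibria; see, for example, \citet{GW}. We use the normal map of \citet{Rob}. Probabilistic analyses of homotopies include \citet{SS} for polynomial systems and \citet{ADDYZ} for fixed points. \citet{MB} count equilibria of random games by an integral formula. Identity~\eqref{eq:match} below is a form of the relation between random skew-symmetric determinants and matchings due to \citet{GG}.

\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

Throughout, $n$ is sufficiently large. Admissible noise has two standard properties, both with absolute constants.
\begin{itemize}
\item[(N1)] If $f$ is convex and $L$-Lipschitz, then $\Pr(|f(\Gamma)-\E f(\Gamma)|\ge\tau)\le Ce^{-c\tau^2/L^2}$. This is Gaussian concentration or Talagrand's inequality \citep{Led}.
\item[(N2)] For every array $v$, we have $\E\langle\Gamma,v\rangle_+\ge c|v|$. Indeed, $X=\langle\Gamma,v\rangle$ has mean zero, $\E X^2\ge|v|^2/2$ and $\E X^4\le C|v|^4$, and H\"older's inequality gives $\E X^2\le(\E|X|)^{2/3}(\E X^4)^{1/3}$.
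\end{itemize}

\subsection{Proof of Theorem~\ref{thm:two}}

\paragraph{Reduction.}
Take a game from Fact~\ref{fact:hard} and divide it by $6$, so that its payoffs lie in $[-1,1]$. Add idle players until the teams have sizes $p$ and $q$, and call the result $G$. Let $n$ be a large constant power of $r$. Split each player's $n$ actions into $r$ equal classes, and let $U$ evaluate $G$ on the classes of the chosen actions. We decode a profile $z$ by summing its probabilities over each class.

Let $\rho_i$ be the regret of player $i$ at $z$ in $U$. It equals her regret at the decoded profile in $G$. It therefore suffices to show $\rho_i\le r^{-c_*}/6$ for every $i$.

\paragraph{Analysis.}
Let $V_i$ be the part of the noise that involves player $i$. For table noise, $V_i(z)=\Gamma(z)$. For edge noise, $V_i(z)$ is the sum of the terms of $x^\top\Gamma y$ that contain $z_i$.

Suppose $w$ is uniform on one class and $z_{-i}$ is pure. Then $V_i(w,z_{-i})$ is a linear form in $\Gamma$ whose coefficient vector has norm at most $\sqrt{dr/n}$. There are at most $dn^d$ such forms. By (N1), with probability at least $1-1/n$ they all satisfy
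\[
|V_i(w,z_{-i})|\le\gamma:=O\big(\sqrt{r\log n/n}\big).
\]
By multilinearity, the same bound then holds for mixed $z_{-i}$.

Let $z$ be an $\epsilon$-NE of the perturbed game. Each player can deviate to the uniform distribution on her best class in $U$. This gives
\[
\rho_i\le\epsilon+\sigma\gamma-\sigma V_i(z)\quad(i\in A),\qquad
\rho_j\le\epsilon+\sigma\gamma+\sigma V_j(z)\quad(j\in B).
\]
For table noise, add the inequalities of any two opponents. For edge noise, add all $d$ inequalities and use $\sum_{i\in A}V_i=x^\top\Gamma y=\sum_{j\in B}V_j$. In both cases the terms $V_i(z)$ cancel. Regrets are nonnegative, so each is at most
\[
d(\epsilon+\sigma\gamma)=O\big(n^{-\delta/2}+n^{-\delta}\sqrt{r\log n}\big).
\]
This is below $r^{-c_*}/6$ when $n$ is a large enough power of $r$. \qed

\subsection{Proofs of Theorem~\ref{thm:many} and Corollary~\ref{cor:coins}}

We use the same reduction, with $d=2p$. In this subsection $c$ and $C$ are absolute constants.

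Let $\|\Gamma\|$ be the maximum of $|\Gamma(v_1,\dots,v_d)|$ over unit vectors $v_i$. It is at most twice the maximum over a product of $1/(2d)$-nets, each of size at most $(5d)^n$. Hence (N1) gives
\begin{equation}\label{eq:inj}
\|\Gamma\|\le Cd\sqrt n
\end{equation}
with probability $1-e^{-\Omega(n)}$. Given a profile $z$, put $v_i=z_i/|z_i|$. Call player $i$ \emph{diffuse} if $|z_i|\le n^{-1/4}$.

\begin{claim}\label{cl:idle}
There are absolute constants $c_0,c_1>0$ such that, for each large fixed $p$, the following holds with probability $1-e^{-\Omega(n)}$. For every profile with at most $c_1p/\log p$ diffuse players, there are idle players $i\in A$, $j\in B$ and actions $a,b$ with
\[
\Gamma(e_a,v_{-i})\le-c_0\qquad\text{and}\qquad\Gamma(e_b,v_{-j})\ge c_0.
\]
\end{claim}

\begin{proof}
We find $j$ and $b$. The same argument applied to $-\Gamma$ and team $A$ gives $i$ and $a$. Fix the set $D$ of diffuse players, for which there are at most $2^d$ choices. Let $J$ be the set of idle players in $B\setminus D$, so that $|J|\ge p/2$. For $j\notin D$, the vector $v_j$ lies in
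\[
\mathcal S=\{v:|v|=1,\ |v|_1\le n^{1/4}\}.
\]
For unit vectors $v_1,\dots,v_d$ with $v_j\in\mathcal S$ whenever $j\notin D$, define
\[
f(v)=\sum_{j\in J}\sum_{b=1}^n\Gamma(e_b,v_{-j})_+
=\max_{w_j\in[0,1]^n}\Big\langle\Gamma,\ \sum_{j\in J}w_j\otimes v_{-j}\Big\rangle ,
\]
where $w_j$ occupies position $j$ of the tensor product. The tensor on the right has squared norm
\[
\sum_{j}|w_j|^2+\sum_{j\ne j'}\langle w_j,v_j\rangle\langle w_{j'},v_{j'}\rangle
\le|J|n+|J|^2\sqrt n\le2|J|n .
\]
So $f(v)$ is a convex $\sqrt{2|J|n}$-Lipschitz function of $\Gamma$. By (N2), its mean is at least $3c_0|J|n$ for an absolute $c_0>0$. By (N1),
\begin{equation}\label{eq:onepoint}
\Pr\big(f(v)<2c_0|J|n\big)\le Ce^{-cpn}.
\end{equation}

Moving every $v_i$ by at most $\theta$ on the sphere changes $f$ by at most $|J|\sqrt n\,\|\Gamma\|d\theta$. By \eqref{eq:inj}, this is at most $c_0|J|n$ when $\theta$ is a small absolute multiple of $d^{-2}$.

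The sphere has a $\theta$-net of size $(3/\theta)^n$. The set $\mathcal S$ contains a $\theta$-net of size $e^{o(n)}$, because keeping only the $\lceil n^{3/4}\rceil$ largest coordinates moves a vector of $\mathcal S$ by at most $n^{-1/8}$. The product net thus has size at most
\[
(3/\theta)^{|D|n}e^{o(n)}\le e^{Cc_1pn+o(n)}.
\]
For small $c_1$, a union bound using \eqref{eq:onepoint} gives $f(v)\ge c_0|J|n$ for all $v$. One of the $|J|n$ summands is then at least $c_0$.
\end{proof}

Let $z$ be an $n^{-2}$-NE of $U+\sigma\Gamma$, and put $\varrho=\prod_i|z_i|$. Assume $\sigma\le n^{c_1p/(4\log p)-2}$. For large $p$, this covers the range in the theorem with constant $c_1/8$. We show that
\begin{equation}\label{eq:small}
\sigma\varrho\le Cn^{-2}.
\end{equation}
If more than $c_1p/\log p$ players are diffuse, this follows from $|z_i|\le1$. Otherwise take $i,j,a,b$ from Claim~\ref{cl:idle}. Since $i$ and $j$ are idle, their deviations do not change $U$. Adding their equilibrium inequalities gives
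\[
2n^{-2}\ge\sigma\big(\Gamma(e_b,z_{-j})-\Gamma(e_a,z_{-i})\big)
\ge\sigma c_0\Big(\frac{\varrho}{|z_j|}+\frac{\varrho}{|z_i|}\Big)\ge2c_0\sigma\varrho ,
\]
which proves \eqref{eq:small}.

Every strategy has $|z_i|\ge n^{-1/2}$. So for every player $i$ and action $a$,
\[
\sigma|\Gamma(e_a,z_{-i})|\le\sigma\|\Gamma\|\varrho/|z_i|\le Cd/n .
\]
Thus $z$ is an $O(1/n)$-NE of $U$. Taking $n$ to be a large enough power of $r$ proves Theorem~\ref{thm:many}.

For Corollary~\ref{cor:coins}, let $X$ be a table of independent $\pm1$ coins with $\E X=n^{-a}U$. Then $\Gamma=X-\E X$ is admissible and $n^aX=U+n^a\Gamma$. An $n^{-a-2}$-NE of $X$ is an $n^{-2}$-NE of this game. Apply Theorem~\ref{thm:many} with $cp/\log p\ge a$, or Theorem~\ref{thm:two} with $\delta=1/2-a$ if $a<1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}

From now on, $c$ and $C$ depend only on $p$ and $q$. They do not depend on $\eta\in(0,1]$, which is chosen last. We write $C_\eta$ for constants that may depend on $\eta$, and we set $C_0=1/\eta$.

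\subsubsection{The normal map and its path}

Put $N=dn$. For a rectangular matrix $X$, write $X^\sharp=\left(\begin{smallmatrix}0&X\\-X^\top&0\end{smallmatrix}\right)$. Let $W=\Gamma/\sqrt n$ and $S=W^\sharp$. We use the standard bound
\begin{equation}\label{eq:op}
\Pr(\|W\|>\tau)\le e^{-n\tau^2/8}\qquad(\tau\ge4\sqrt d).
\end{equation}
For $U_t$ as in \eqref{eq:path}, the field $(\nabla_xU_t,-\nabla_yU_t)$ equals $\sigma\sqrt n\,(S+M_t)z$, where
\[
M_t=M^\times+tM^\circ+(1-t)\tfrac{\eta}{n}\Id .
\]
Here $M^\times$ is skew-symmetric and comes from the unperturbed matrices between the teams, while $M^\circ$ comes from $U_\circ$. The matrix $M_t$ is deterministic and has entries of absolute value at most $\eta/n$. In particular, $\|M_t\|\le d\eta$.

The field is linear, so we may rescale the strategy space to $\mathcal Z=(\sqrt n\,\Delta_n)^d$. Stationarity then means
\begin{equation}\label{eq:vi}
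\langle(S+M_t)z,\ z'-z\rangle\ge0\qquad\text{for all }z'\in\mathcal Z .
\end{equation}
At $t=1$ the solutions are the Nash equilibria. At $t=0$ there is exactly one solution, by strong monotonicity.

Let $u=(n^{-1/2},\dots,n^{-1/2})$ be the center of $\mathcal Z$. Let $H\subset\R^N$ consist of the vectors whose $d$ blocks each sum to zero. Write $\Pi$ for the orthogonal projection onto $H$, and $\ball_\tau$ for the centered ball of radius $\tau$ in $H$. For $\zeta\in H$, let $\pi(\zeta)$ be the point of $\mathcal Z$ nearest to $u+\zeta$, and set
\[
\nu(\zeta)=u+\zeta-\pi(\zeta),\qquad\Phi_t(\zeta)=\Pi(S+M_t)\pi(\zeta)+\nu(\zeta).
\]
The map $\pi$ is a bijection from the zeros of $\Phi_t$ to the solutions of \eqref{eq:vi}. Its inverse is
\begin{equation}\label{eq:inv}
\zeta=z-u-\Pi(S+M_t)z .
\end{equation}
Also $|\pi(\zeta)|\le\sqrt d+|\zeta|$ and $|\nu(\zeta)|\le|\zeta|$.

\paragraph{Cells.}
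Let $I\subseteq[N]$ meet each block $i$ in a nonempty set $I_i$. For $a$ in block $i$, define
\[
\ell_{I,a}(\zeta)=\zeta_a+\frac1{|I_i|}\Big(\sqrt n-\sum_{b\in I_i}\zeta_b\Big).
\]
These functions map $H$ affinely and bijectively onto $\{\ell\in\R^N:\sum_{a\in I_i}\ell_a=\sqrt n\text{ for all }i\}$. The \emph{cell} $\cell_I$ is the polyhedron on which $\ell_{I,a}\ge0$ for $a\in I$ and $\ell_{I,a}\le0$ for $a\notin I$.

By the usual formula for projection onto a simplex, the cells tile $H$. On $\cell_I$, the coordinate $\pi(\zeta)_a$ equals $\ell_{I,a}(\zeta)$ for $a\in I$ and is zero otherwise. The derivative of $\pi$ there is the orthogonal projection $P_I$ onto $T_I=\{v\in H:\operatorname{supp}v\subseteq I\}$. Let $\detI X$ be the determinant of $P_IX$ restricted to $T_I$. By block triangularity,
\begin{equation}\label{eq:tri}
\det\big((\Pi XP_I+\Id-P_I)|_H\big)=\detI X .
\end{equation}
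In particular, $\det D\Phi_t=\detI(S+M_t)$ inside $\cell_I$.

\paragraph{An independent Gaussian shift.}
Put $g=\Pi Su$. Since $u\perp H$, the two team components of $g$ and the matrix $\Pi S\Pi$ depend on mutually orthogonal parts of $W$. So $g$ is independent of $\Pi S\Pi$ and has covariance at least $\Id/n$ on $H$. Consequently,
\[
\Xi(\zeta):=\Pi S\pi(\zeta)=g+\Pi S\Pi(\pi(\zeta)-u)
\]
is a centered Gaussian vector with covariance $\Sigma(\zeta)\succeq\Id/n$. Explicitly, if $\pi(\zeta)=(x,y)$, then
\begin{equation}\label{eq:cov}
n\,v^\top\Sigma(\zeta)v=\|v_xy^\top-xv_y^\top\|_F^2\qquad\text{for }v=(v_x,v_y)\in H .
\end{equation}

Each map $F$ whose zeros we count is the sum of $g$ and a piecewise $C^1$ map independent of $g$. Its domain $\Omega$ is bounded and has dimension $\dim H$. Applying the area formula conditionally on $\Pi S\Pi$ gives the Kac--Rice formula
\begin{equation}\label{eq:kr}
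\E\,\#\{\omega\in\Omega:F(\omega)=0\}=\int_\Omega f_\omega(0)\,\E\big[|\det DF(\omega)|\ \big|\ F(\omega)=0\big]\,d\omega ,
\end{equation}
where $f_\omega$ is the density of $F(\omega)$. Without the absolute value, the formula counts zeros with the sign of $\det DF$.

\begin{lemma}[Following the path]\label{lem:path}
Call $(t,\zeta)$ a \emph{breakpoint} if $t\in[0,1]$, $\Phi_t(\zeta)=0$, and $\zeta$ lies on the boundary of a cell. With probability $1-e^{-\Omega(n)}$, the method reaches $t=1$ and makes at most one pivot per breakpoint. The initialization and each pivot take $\mathrm{poly}(n)$ operations.
\end{lemma}

\begin{proof}
Condition on $\Pi S\Pi$. Let $\Phi_{t,I}$ be the affine extension of $\Phi_t$ from $\cell_I$. Its determinant is a polynomial in $t$ that is positive at $t=0$, so only finitely many values of $t$ are singular. For almost every $g$, the following hold for all $I$.
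\begin{itemize}
\item[(i)] $\Phi_{t,I}$ has no zero at a singular $t$.
\item[(ii)] At a zero of $\Phi_{t,I}$, at most one $\ell_{I,a}$ vanishes. None vanishes if $t\in\{0,1\}$.
\item[(iii)] Zero is a regular value of $(t,\zeta)\mapsto\Phi_{t,I}(\zeta)$ on each set $\R\times\{\ell_{I,a}=0\}$.
\end{itemize}
Indeed, (i) and (ii) fail only if $-g$ lies in one of finitely many smooth images of spaces of dimension less than $\dim H$. Item (iii) is Sard's theorem.

For nonsingular $t$, the zero $\zeta_I(t)$ of $\Phi_{t,I}$ is a rational function of $t$. By (iii), the roots of $\ell_{I,a}(\zeta_I(t))$ are simple. By \eqref{eq:inv}, the zero set of $\Phi$ in $[0,1]\times H$ is compact. Its part over $\cell_I$ therefore consists of finitely many disjoint arcs, each the graph of $\zeta_I$ over a closed interval of positive length.

By (ii), a breakpoint lies in exactly two cells, and it is the end of one arc in each. A zero with $t\in\{0,1\}$ is the end of exactly one arc, and there are no other ends. The chain of arcs that starts at the unique zero with $t=0$ thus ends at $t=1$.

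By Cramer's rule, each $\ell_{I,a}(\zeta_I(t))$ is a ratio of polynomials of degree at most $N$. Finding the other end of an arc requires ordering the real roots of these polynomials and determining signs at them. This takes polynomially many operations \citep[Chapter 10]{BPR}. At $t=1$ we solve a linear system.

It remains to find the first cell. By \eqref{eq:op}, we may assume $\|W\|\le C$. Projected gradient steps for \eqref{eq:vi} at $t=0$, with step size $c\eta/n$, then contract by a factor $1-c\eta^2/n^2$. The map $\Phi_0-g$ sends the cell boundaries into at most $N2^N$ hyperplanes that do not depend on $g$. With probability $1-e^{-\Omega(n)}$, the point $-g$ is at distance at least $8^{-N}$ from all of them. Since $\Phi_0$ is $C$-Lipschitz, its zero is at distance at least $c\,8^{-N}$ from every cell boundary. Polynomially many steps, together with \eqref{eq:inv}, identify its cell.
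\end{proof}

\begin{lemma}[Localization]\label{lem:local}
There is a constant $R=R(p,q)\ge\sqrt d$ such that, with probability $1-e^{-\Omega(n)}$, all zeros of $\Phi_t$ lie in $\ball_R$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
Let $m=\lfloor n/2\rfloor$. For $x\in\R^{pn}$, put
\[
f(x)=\sum_{j\in B}\frac1m\sum_{b=1}^m\max\big\{(\Gamma^\top x)_{j,2b-1},\ (\Gamma^\top x)_{j,2b}\big\}.
\]
Then $\max_{y'}x^\top Wy'\ge f(x)$, where $y'$ ranges over the rescaled strategies of team $B$. For a fixed unit vector $x$ we have $\E f(x)=q/\sqrt\pi>1/2$. Gaussian concentration gives $\Pr(f(x)<1/2)\le e^{-cn}$.

The function $f$ is positively homogeneous, and it is $C$-Lipschitz when $\|W\|\le C$. Fix a mesh fine enough for this Lipschitz constant. For a small constant $\alpha>0$, the unit vectors with at most $\alpha n$ nonzero entries have a net of this mesh with at most $e^{cn/2}$ points. So with probability $1-e^{-\Omega(n)}$, every vector with at most $\alpha n$ nonzero entries satisfies $f(x)\ge|x|/4$.

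A rescaled strategy profile $x$ has $|x|_1=p\sqrt n$. Deleting its $\lfloor\alpha n\rfloor$ largest entries leaves a vector of norm at most $p/\sqrt\alpha$. Hence $\max_{y'}x^\top Wy'\ge|x|/4-C$. In the same way, $\max_{x'}(-x'^\top Wy)\ge|y|/4-C$.

On the other hand, $|\langle M_tz,z'-z\rangle|\le2d^2$ on $\mathcal Z$. So a solution of \eqref{eq:vi} satisfies $x^\top Wy'-x'^\top Wy\le2d^2$ for all $(x',y')\in\mathcal Z$. It follows that $|z|\le C$, and \eqref{eq:inv} bounds $|\zeta|$.
\end{proof}

\subsubsection{Two estimates for random determinants}

For a real or complex square matrix $E$ of order at most $N$, define
\[
\dn E=\inf\Big\{\sum_a\beta_a^2:\ \beta_a\ge0,\ |E_{ab}|\le\beta_a\beta_b\text{ for all }a,b\Big\}.
\]
This is a norm: the triangle inequality follows by adding the squared weights and using Cauchy--Schwarz. Constant weights give $\dn E\le N\max_{a,b}|E_{ab}|$. For $E=vw^\top$ with $|v|=|w|$, take $\beta_a^2=|v_a|^2+|w_a|^2$. The singular value decomposition then gives $\dn E\le2\operatorname{rank}(E)\|E\|$ in general.

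For any valid weights and $|J|=|J'|=j$, the Leibniz formula gives
\begin{equation}\label{eq:minor}
|\det E_{J,J'}|\le j!\prod_{a\in J}\beta_a\prod_{a\in J'}\beta_a,
\qquad\text{and hence}\qquad
\sum_{|J|=j}|\det E_{J,J}|\le\dn E^{\,j}.
\end{equation}

Let $s_1,s_2\ge cn$ with $s_1+s_2\le N$. Put $s=\min(s_1,s_2)$ and $k=|s_1-s_2|$. Define
\[
w_\mu=\binom{s_1}{m}\binom{s_2}{m}\frac{m!}{n^m}\qquad\text{if }\mu=s_1+s_2-2m\text{ with }m\in\{0,\dots,s\},
\]
and $w_\mu=0$ for all other $\mu$.

\begin{lemma}\label{lem:det}
Let $Z$ be an $s_1\times s_2$ matrix with independent $\mathcal N(0,1/n)$ entries. Let $E$ and $K$ be fixed real matrices with $\dn E\le\xi$, $\dn K\le\kappa$ and $\operatorname{rank}K\le6$, where $0<\xi\le1\le\kappa$.
\begin{itemize}
\item[(a)] If $K+K^\top\succeq0$ and $\lambda>0$, then
\[
\E\det(Z^\sharp+\lambda\Id+K+E)\ge\sum_\mu w_\mu\Big[\lambda^\mu-7\kappa^6\sum_{j=1}^{\mu}\lambda^{\mu-j}\Big(\frac{C\xi^{1/7}\mu}{n}\Big)^{j}\Big].
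\]
\item[(b)] If $\xi$ is below a small constant, then
\[
\E|\det(Z^\sharp+K+E)|\le Cn\,(\kappa/\xi)^6\,(C\xi)^k\,\frac{s!}{n^s}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For any fixed matrix $X$,
\begin{equation}\label{eq:expand}
\det(Z^\sharp+X)=\sum_{|J|=|J'|}\pm\det X_{J,J'}\,\det Z^\sharp_{J^c,J'^c},
\end{equation}
with sign $+$ when $J=J'$. Conjugation by a diagonal sign matrix preserves the law of $Z^\sharp$. It multiplies the minor of $Z^\sharp$ in \eqref{eq:expand} by the product of the signs on $J\triangle J'$. Terms with $J\ne J'$ therefore have mean zero, and terms with different sets $J\triangle J'$ are orthogonal in $L^2$.

\emph{Part (a).} A principal minor of $Z^\sharp$ vanishes unless it uses the same number $m$ of indices from both sides. In that case it is the square of a minor of $Z$ and has mean $m!/n^m$. Thus
\begin{equation}\label{eq:match}
\E\det(Z^\sharp+X)=\sum_\mu w_\mu\ \E_{\mathcal J}\det X_{\mathcal J,\mathcal J},
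\end{equation}
where $\mathcal J$ is a uniformly random set with $s_1-m$ indices on the first side and $s_2-m$ on the second. For $X=\lambda\Id+K+E$,
\begin{equation}\label{eq:inner}
\E_{\mathcal J}\det X_{\mathcal J,\mathcal J}=\lambda^\mu+\sum_{j=1}^\mu\lambda^{\mu-j}\sum_{|J|=j}\Pr(J\subseteq\mathcal J)\det(K+E)_{J,J},
\end{equation}
and $\Pr(J\subseteq\mathcal J)\le(\mu/s)^j$.

Write $\det(\tau K+E)_{J,J}=\sum_{i\le6}c_{J,i}\tau^i$. On the circle $|\tau|=\xi/\kappa$ we have $\dn{\tau K+E}\le2\xi$. Cauchy's formula and \eqref{eq:minor} give
\[
\sum_{|J|=j}|c_{J,i}|\le2^j\kappa^i\xi^{j-i}.
\]
The coefficient of $\tau^j$ is $\det K_{J,J}$, which is nonnegative because $K+K^\top\succeq0$. There are at most seven other coefficients, and each has $j-i\ge\max(1,j-6)\ge j/7$. So the inner sum in \eqref{eq:inner} is at least $-7\kappa^6(2\xi^{1/7}\mu/s)^j$. Since $s\ge cn$, this proves (a).

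\emph{Part (b).} First let $K=0$, and consider the terms of \eqref{eq:expand} with $X=E$ and $|J|=j$. Each minor of $Z^\sharp$ is either identically zero or, up to sign, a product of two minors of $Z$. Their orders $m_1,m_2\le s$ satisfy $m_1+m_2=2s+k-j$. In particular, only $j\ge k$ contributes.

The square of a standard Gaussian determinant of order $m$ is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_m$. So the determinant has fourth moment $m!\,(m+2)!/2$. Using Cauchy--Schwarz and $s!/m!\ge(s/e)^{s-m}$, the minor of $Z^\sharp$ has $L^2$ norm at most
\[
N\sqrt{\frac{m_1!\,m_2!}{n^{m_1+m_2}}}\le NC^j\frac{s!}{n^s}.
\]

Choose valid weights for $E$ with $\sum_a\beta_a^2\le\xi$. Fix a set $\Delta$ of size $2i$. A pair with $J\triangle J'=\Delta$ is determined by a splitting of $\Delta$ and by the set $J\cap J'$ of size $j-i$. Hence \eqref{eq:minor} gives
\[
\sum_{J\triangle J'=\Delta}|\det E_{J,J'}|\le j!\,4^i\,\frac{\xi^{j-i}}{(j-i)!}\prod_{a\in\Delta}\beta_a .
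\]
Summing the squares over all $\Delta$ gives at most
\[
\xi^{2j}\sum_{i=0}^j\frac{16^i\,(j!)^2}{((j-i)!)^2(2i)!}\le\xi^{2j}\sum_{i=0}^j16^i\binom ji^2\le(5\xi)^{2j}.
\]
By orthogonality, the sum of the terms with $|J|=j$ has $L^2$ norm at most $N(C\xi)^js!/n^s$. Summing over $j\ge k$ yields $\E|\det(Z^\sharp+E)|\le2N(C\xi)^ks!/n^s$.

For general $K$, apply this bound to $E+\tau K$ at seven equally spaced points $\tau\in[0,\xi/\kappa]$. The determinant has degree at most $6$ in $\tau$. Lagrange interpolation at $\tau=1$ costs a factor $C(\kappa/\xi)^6$.
\end{proof}

We next put the Jacobian into the form required by Lemma~\ref{lem:det}. Split $T_I=T_x\oplus T_y$ by teams, and let $s_1,s_2$ be the two dimensions. We write $s_I$ and $k_I$ for the resulting values of $s$ and $k$.

\begin{lemma}[The conditional Jacobian]\label{lem:cond}
Fix $\zeta\in\cell_I$ with $|\pi(\zeta)|\le4R$, and fix $\lambda\in[0,d]$. Let $M'$ be a deterministic sum of a matrix with entries in $[-\eta/n,\eta/n]$ and a matrix of rank at most one and norm at most $C\eta$. Then $s_1,s_2\ge cn$, and
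\[
\detI(S+\lambda\Id+M')=\gamma\,\det(Z^\sharp+\lambda\Id+K+E),
\]
where:
\begin{itemize}
\item[(i)] $\gamma\in[c,1]$ and $E$ are deterministic, and $\dn E\le C\eta$;
\item[(ii)] $\operatorname{rank}K\le6$ and $K+K^\top\succeq0$;
\item[(iii)] $Z$ has independent $\mathcal N(0,1/n)$ entries and is independent of $(K,\Xi(\zeta))$;
\item[(iv)] $\E[(1+\dn K)^6\mid\Xi(\zeta)=v]\le C(1+|v|)^6$ for all $v\in H$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z=(x,y)=\pi(\zeta)$. From $\sqrt n=|z_i|_1\le|I_i|^{1/2}|z|$ we get $|I_i|\ge cn$, and so $s_1,s_2\ge cn$.

Let $Q_x$ be the orthogonal projection onto $x^\perp$. For $v\in T_x$ we have $\langle v,x\rangle=\langle v,x-u_x\rangle$, and $|x|^2=|x-u_x|^2+p$. Therefore
\[
|Q_xv|^2\ge p|v|^2/|x|^2\ge c|v|^2 .
\]
Thus $Q_xT_x$ has dimension $s_1$. It has codimension $p$ among the vectors supported on team $A$'s part of $I$.

Let $\iota_x$ embed $\R^{s_1}$ onto any $s_1$ of those coordinates. There is an isometry from the range of $\iota_x$ onto $Q_xT_x$ that fixes their intersection. This gives an isometry $O_x:\R^{s_1}\to Q_xT_x$ with $\operatorname{rank}(O_x-\iota_x)\le p$. Set $\Theta_x=(Q_x|_{T_x})^{-1}O_x$. Then $\|\Theta_x\|\le C$, and the range of $\Theta_x-O_x$ lies in the span of $x$. Hence $\Theta_x^\top\Theta_x-\Id$ is positive semidefinite of rank at most one.

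Do the same for $y$, and put $\Theta=\operatorname{diag}(\Theta_x,\Theta_y)$ and $\iota=\operatorname{diag}(\iota_x,\iota_y)$. The columns of $\Theta$ form a basis of $T_I$. So $\detI X=\gamma\det(\Theta^\top X\Theta)$ for every $X$, where $\gamma=1/\det(\Theta^\top\Theta)\in[c,1]$.

Let $W'=W-Q_xWQ_y$. This matrix has rank at most two and is independent of $Q_xWQ_y$. It determines $Wy$ and $W^\top x$, and hence $\Xi(\zeta)$. Define
\[
Z=O_x^\top WO_y,\qquad K=\Theta^\top(W')^\sharp\Theta+\lambda(\Theta^\top\Theta-\Id),\qquad E=\Theta^\top M'\Theta .
\]
The determinant identity, (ii) and (iii) follow. For (i), note that $\Theta-\iota$ has bounded rank and bounded norm. So $E$ is a matrix with entries of absolute value at most $\eta/n$, plus a matrix of bounded rank and norm at most $C\eta$.

For (iv), $W'$ is an isotropic Gaussian of variance $1/n$ in a space of dimension at most $N$. Conditioning on $\Xi(\zeta)=v$ can only decrease its covariance. Its conditional mean has squared Frobenius norm $v^\top\Sigma(\zeta)^{-1}v/n\le|v|^2$. Since $\dn K\le C(1+\|W'\|_F)$, the moment bound follows.
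\end{proof}

\subsubsection{A density bound from the degree}

Fix $t\in[0,1]$, and let $\varphi(\zeta)$ be the density of the random vector $\Phi_t(\zeta)$ at $0$.

\begin{lemma}\label{lem:degree}
If $\eta$ is below a small constant, then for every $k\ge0$,
\[
\sum_{I:\,k_I=k}\frac{s_I!}{n^{s_I}}\int_{\cell_I\cap\ball_{2R}}\varphi\ \le\ C^{k+1}.
\]
\end{lemma}

\begin{proof}
Let $\chi(z)\in[0,1]$ be a $C^1$ function that equals $1$ for $|z|\le3R$, equals $0$ for $|z|\ge4R$, and is a cubic polynomial in $|z|^2$ in between. For $\lambda\in[0,d]$ and $z=\pi(\zeta)$, define
\[
\Psi_\lambda(\zeta)=\Pi\big(S+\lambda\Id+\chi(z)M_t\big)z+\nu(\zeta).
\]
Let $\varphi_\lambda(\zeta)$ be the density of $\Psi_\lambda(\zeta)$ at $0$. On $\ball_{2R}$ we have $\varphi_0=\varphi$. By \eqref{eq:tri}, inside $\cell_I$,
\begin{equation}\label{eq:jac}
\det D\Psi_\lambda=\detI\big(S+\lambda\Id+\chi(z)M_t+M_tz\,\nabla\chi(z)^\top\big).
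\end{equation}

\emph{The signed count.} Let $\lambda>0$. The map $\Psi_\lambda$ differs from the identity by a bounded continuous map, so it has degree $1$. Because of the shift $g$, almost surely all its zeros are nondegenerate and interior to cells. Their signs therefore sum to $1$.

A zero with $|z|>4R$ has positive sign, because \eqref{eq:jac} is then $\detI(S+\lambda\Id)$. A zero with $|z|\le4R$ satisfies $|\zeta|\le C(1+\|W\|)$. The map $\Psi_\lambda$ has at most $3\cdot2^N$ polynomial pieces, each of degree at most $7$. By B\'ezout's theorem it has at most $3\cdot14^N$ nondegenerate zeros.

By \eqref{eq:op}, we can therefore choose a constant $R'\ge2R$ such that the expected number of zeros with $|z|\le4R$ and $|\zeta|>R'$ is at most $1$. Put $\Omega=\{\zeta\in\ball_{R'}:|\pi(\zeta)|\le4R\}$. The signed form of \eqref{eq:kr} gives
\begin{equation}\label{eq:signed}
\int_\Omega\varphi_\lambda(\zeta)\,\E\big[\det D\Psi_\lambda(\zeta)\ \big|\ \Psi_\lambda(\zeta)=0\big]\,d\zeta\le2 .
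\end{equation}

\emph{The integrand.} Take $\lambda=h/n$ with $h\in\{1,\dots,N\}$. For $\zeta\in\Omega$, the equation $\Psi_\lambda(\zeta)=0$ fixes $\Xi(\zeta)$ at a point of norm at most $C$. This point is within $C\lambda$ of the corresponding point for $\lambda=0$. Since $\Sigma^{-1}\preceq n\Id$,
\begin{equation}\label{eq:ratio}
e^{-Ch}\le\varphi_\lambda/\varphi_0\le e^{Ch}\qquad\text{on }\Omega .
\end{equation}
Apply Lemma~\ref{lem:cond} to \eqref{eq:jac}. Then apply Lemma~\ref{lem:det}(a) conditionally on $K$, and average over $K$. The conditional expectation in \eqref{eq:signed} is at least
\[
\gamma\sum_\mu\frac{w_\mu}{n^\mu}\Big[h^\mu-\sum_{j=1}^\mu h^{\mu-j}(\vartheta\mu)^j\Big],\qquad\vartheta=C\eta^{1/7}.
\]
Here $w_\mu$ is taken for the cell containing $\zeta$. The conditional mean of $7\kappa^6$ has been absorbed into $\vartheta$, which is possible because $j\ge1$.

Assume $\vartheta\le1/3$. If $3\vartheta\mu\le h$, the bracket is at least $h^\mu/2$. This case includes $\mu=0$ and $\mu=h$. Otherwise the bracket is at least $-(3\vartheta\mu)^\mu$.

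\emph{Combining the inequalities.} With the convention $0^0=1$, define the finite quantities
\[
b_\mu=\Big(\frac\mu n\Big)^\mu\int_\Omega w_\mu\,\varphi_0,\qquad\Lambda=\sum_{\mu=1}^N(3\vartheta)^\mu b_\mu .
\]
Inequalities \eqref{eq:signed} and \eqref{eq:ratio} give
\[
c\,e^{-Ch}(b_0+b_h)\le2+e^{Ch}\Lambda\qquad(1\le h\le N).
\]
So $b_\mu\le C_1^{\mu+1}(1+\Lambda)$ for all $\mu$, with $C_1$ independent of $\eta$. Take $\eta$ so small that $\sum_{\mu\ge1}(3\vartheta)^\mu C_1^{\mu+1}\le1/2$. Then $\Lambda\le(1+\Lambda)/2$, so $\Lambda\le1$ and $b_\mu\le2C_1^{\mu+1}$.

Finally, a cell that meets $\Omega$ and has $k_I=k$ satisfies
\[
\Big(\frac kn\Big)^kw_k=\Big(\frac kn\Big)^k\binom{s_I+k}{k}\frac{s_I!}{n^{s_I}}\ge c^k\frac{s_I!}{n^{s_I}} .
\]
Since $\ball_{2R}\subseteq\Omega$, the bound on $b_k$ proves the lemma.
\end{proof}

\subsubsection{Counting the pivots}

Assign each breakpoint to the adjacent cell with the larger support. The breakpoint then lies on a facet $\{\ell_{I,a}=0\}$ of $\cell_I$ with $a\in I$. The unit normal $e$ of this facet belongs to $T_I$.

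Let $L$ be the linear part of $\Phi_{t,I}$, and let $v=\partial_t\Phi_t(\zeta)=\Pi(M^\circ-\frac\eta n\Id)\pi(\zeta)$. The vector $v$ is deterministic, and $|v|\le C\eta$ on $\ball_R$. On the product of $[0,1]$ and the facet, the Jacobian determinant of $(t,\zeta)\mapsto\Phi_t(\zeta)$ has absolute value
\[
|\det(L+ve^\top)-\det L|=\big|\detI(S+M_t+ve^\top)-\detI(S+M_t)\big| .
\]
Both determinants are covered by Lemma~\ref{lem:cond} with $\lambda=0$, and then by Lemma~\ref{lem:det}(b) with $\xi=C\eta$. By \eqref{eq:kr}, the expected number of breakpoints with $\zeta\in\ball_R$ is at most
\begin{equation}\label{eq:count}
C_\eta\,n\int_0^1\sum_I(C\eta)^{k_I}\frac{s_I!}{n^{s_I}}\Big(\int_{\partial\cell_I\cap\ball_R}\varphi\Big)\,dt .
\end{equation}

We now replace the surface integrals by volume integrals. Suppose that $\cell_I$ meets $\ball_R$, so that $|I_i|\ge cn$ for every $i$. Consider the point with $\ell_{I,a}=\sqrt n/|I_i|$ for $a\in I_i$ and $\ell_{I,a}=-n^{-1/2}$ for $a\notin I$. It has norm at most $C$. Each $\ell_{I,a}$ is $2$-Lipschitz, so the ball of radius $1/(2\sqrt n)$ around this point lies in $\cell_I$. Contract that ball by a constant factor toward a point of $\cell_I\cap\ball_R$. This shows that the convex set $\mathcal Q=\cell_I\cap\ball_{2R}$ contains a ball of radius $c/\sqrt n$. Call its center $\zeta_0$.

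On $\ball_{2R}$, the matrix $n\Sigma(\zeta)$ is at least $\Id$, and by \eqref{eq:cov} it is $C$-Lipschitz in operator norm. The mean of $\Phi_t(\zeta)$ is bounded and $C$-Lipschitz there. Differentiating the Gaussian density gives $|\nabla\log\varphi|\le Cn$ on $\mathcal Q$. By the divergence theorem,
\[
\frac c{\sqrt n}\int_{\partial\mathcal Q}\varphi\le\int_{\mathcal Q}\operatorname{div}\big((\zeta-\zeta_0)\varphi\big)\le Cn\int_{\mathcal Q}\varphi .
\]
Substitute this into \eqref{eq:count} and apply Lemma~\ref{lem:degree}. For a small enough constant $\eta$, the expected number of breakpoints with $\zeta\in\ball_R$ is at most
\[
C_\eta\,n^{5/2}\sum_{k\ge0}(C\eta)^kC^{k+1}=O(n^{5/2}).
\]
Let $\mathcal E$ be the intersection of the events in Lemmas~\ref{lem:path} and~\ref{lem:local}. On $\mathcal E$, the pivots occur at distinct breakpoints of this kind. This proves the expectation bound, and Markov's inequality gives the last statement of the theorem. \qed

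\subsection{Proof of Remark~\ref{rem:bits}}

Stop the method after the polynomial number of operations given by Theorem~\ref{thm:alg}, and check its output. Let $T=\mathrm{poly}(n)$ be the total number of operations. The set of $\Gamma$ on which this procedure succeeds is defined by the signs of $2^{O(T)}$ polynomials of degree $2^{O(T)}$. Its indicator therefore changes at most $2^{O(T)}$ times along any line parallel to a coordinate axis.

Round the entries of $\Gamma$ to multiples of $2^{-b}$, one at a time. The success probability changes by at most $N^22^{O(T)-b}$, which is negligible for a suitable $b=\mathrm{poly}(n)$. On the rounded input, all computations take place in $\mathbb Q(\sqrt n)$. They consist of iterating a fixed piecewise affine map, computing determinants, and determining signs of univariate polynomials at real roots. Each has polynomial bit complexity \citep{BPR}.

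The output is an exact NE of the rounded game, and hence an $O(\sigma2^{-b})$-NE of the unrounded game. If Theorem~\ref{thm:two} held at $\sigma=C_0\sqrt n$, this output would solve the \PPAD-complete instance with probability at least $1-3/n$. \qed

\end{document}
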